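# Grow-and-Prune Schedules Are Optimal among All One-Pass Learners on Layer-Dependency Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduled grow-and-prune (GaP) training keeps only a few layers dense at a time. It is not known how many are needed, or whether a different method could use the same memory better. This paper answers both questions for a constructed family of teacher–student tasks, one for every acyclic graph of dependencies among layers. There are $L\le d^{1/5}$ layers of $d$ binary weights, with $d$ large. Each example is larger than the model and is read once.

On these tasks, any learner that succeeds with $(k+1)d-20d^{9/10}$ bits of memory and $n\le 2^{\sqrt d}$ examples yields a GaP schedule with at most $k$ dense layers and $n$ steps. Conversely, a shortest such schedule can be run with $kd+O(\log d)$ bits and $d^7$ examples per step. The memory–sample trade-off is therefore the time–space trade-off of the pebble game on the graph. Schedules also give the exact number of communication rounds needed by machines of bounded memory. For the worst graph of in-degree two, a $\kappa$-fold memory saving costs $2^{2^{\Theta(\kappa)}}$ examples, up to polynomial factors, for $\kappa$ between a large constant and a small multiple of $\log L$.

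## 1 Introduction

Pruning can make a trained network small. It is much less clear how small the network can be while it is being trained.

**Prune-from-dense** methods hold every weight during training. **Mask exploration** methods, such as SET (Mocanu et al., 2018) and RigL (Evci et al., 2020), keep the layers sparse and exchange a few weights at a time. **Scheduled grow-and-prune** (Ma et al., 2022) divides the layers into $\kappa$ partitions and makes each dense in turn, on one machine or on several.

Ma et al. choose their partitions heuristically, on the hypothesis that neighboring layers are the most strongly coupled. They bound the gradient norm of the cyclic method up to a mask-induced error, and they leave the parallel method unanalyzed. Their work raises three questions. How much of a model has to be dense at once? What does a smaller dense part cost in training time? Could a method that is not a schedule do better?

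The last question is the main obstacle. A learner need not store layers at all. It can store fragments of many layers, codes that mix layers, or sketches of past examples.

This paper shows that, on a family of tasks that realizes every dependency graph, all such devices together save less than one layer. The contributions are as follows. They hold for the tasks of Section 2.1 and for one-pass learners that read at most $2^{\sqrt d}$ examples.

- **Schedules are optimal.** They determine the memory–sample trade-off up to $o(d)$ bits of memory and a factor $d^7$ in examples (Theorem 1).
- **Parallel schedules are optimal.** They determine the exact number of communication rounds when the number of machines is unrestricted (Theorem 2).
- **SGD suffices.** Projected SGD with magnitude pruning follows a schedule in time polynomial in $d$ and the schedule's length (Proposition 1).
- **Partitioning can be analyzed exactly.** Contiguous windows are optimal for banded dependencies. In general, the price of saving memory can be doubly exponential, and finding the least sufficient memory is PSPACE-complete (Corollaries 1–3).

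## 2 Methodology

Throughout, $d$ exceeds a sufficiently large absolute constant, $L\le d^{1/5}$, and logarithms have base two.

### 2.1 Layer-dependency tasks

Let $G$ be a directed acyclic graph on a set $V$ of $L$ layers, with a designated output layer $o$. Write $\mathrm{pa}(v)$ for the parents of $v$. Layer $v$ has weights $w_v\in[0,2]^d$, and $\Theta=(w_v)_{v\in V}$.

An input $x$ consists of a phase $\beta$ and, for each layer, a vector $z_v\in\mathbb R^d$ and a matrix $X_v\in\mathbb R^{d\times d}$. Each layer adds a score to the phase:

$$
f(x;\Theta)=\cos\Big(\beta+\sum_{v\in V}\big(z_v^\top w_v+w_v^\top X_vw_v\big)\Big).
$$

The teacher $U=(u_v)_{v\in V}$ has independent uniform entries in $\{1,2\}$, so one layer takes exactly $d$ bits. Examples are drawn independently as follows.

1. Draw a type $\tau$. It is the main type $\star$ with probability $\pi_\star=1-1/d$, and each $v\in V$ with probability $\pi_v=1/(Ld)$. Set $\mathrm{pa}(\star)=\{o\}$.
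2. Draw $\beta$ uniformly from $[0,2\pi)$. For each $p\in\mathrm{pa}(\tau)$, fill $X_p$ with independent $N(0,d^2)$ entries.
3. If $\tau=v\in V$, set $z_v=\xi e_j$, where $\xi\sim N(0,1)$ and $j$ is uniform in $[d]$. The example is said to *probe* coordinate $j$.
4. Set all other inputs to zero. Draw $y\in\{\pm1\}$ with mean $f(x;U)$.

The risk of a predictor $h$ with values in $[-1,1]$ is $\mathbb E_x(h(x)-f(x;U))^2$. The zero predictor has risk $1/2$. A learner *succeeds* if its predictor has risk at most $2/5$.

The teacher with every layer but $o$ removed has risk at most $1/d$, by (4) in Appendix B. A good final model therefore needs only one layer, and the learner knows which one.

An **$M$-bit learner** reads examples once each and keeps one of $2^M$ states between them. Its update is any measurable function of the state, the example, the time and a random seed. Its final state and seed determine the predictor. It knows $G$, and its computation on each example is unlimited.

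### 2.2 Serial GaP

A **schedule** of length $T$ is a sequence of sets $A_0,\dots,A_T\subseteq V$ together with layers $v_1,\dots,v_T$ such that

$$
\mathrm{pa}(v_i)\cup\{v_i\}\subseteq A_i\subseteq A_{i-1}\cup\{v_i\}.\tag{1}
$$

Here $A_i$ is the set of dense layers in step $i$, and $v_i$ is the layer being grown. The *width* is $\max_i|A_i|$. Unlike the cyclic method of Ma et al., a schedule may keep some layers dense while it grows the next.

Let $T_k(G)$ be the least length of a schedule of width at most $k$ with $A_0=\emptyset$ and $o\in A_T$. Set $T_k(G)=\infty$ if none exists. This is the time needed to pebble $o$ with $k$ pebbles in the classical black pebble game. A shortest schedule repeats no set, so a finite $T_k(G)$ is at most $2^L$.

> **Algorithm 1: GaP along a schedule.**
> For $i=1,\dots,T$:
> 1. Prune the layers in $A_{i-1}\setminus A_i$.
> 2. Grow layer $v_i$ to dense.
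> 3. Train.
>
> Return the model with only layer $o$ kept.

Two training rules are used.

**Sign voting.** Pruned layers are emptied, and dense layers are stored with one bit per weight. The coordinates $j$ of $v=v_i$ are learned in turn. Hold $w_{v,j}$ at $3/2$ and read $d^6$ examples. Over those of type $v$ that probe $j$, add up the signs of $\partial(yf)/\partial w_{v,j}$. Set $w_{v,j}=2$ if the sum is positive and $w_{v,j}=1$ otherwise.

**SGD.** Layers start sparse and are pruned by magnitude to any chosen density, possibly zero. Grown weights start at zero. Each step makes $H=T^2d^{20}$ single-example updates of all active weights on the loss $(f-y)^2$, with learning rate $\eta=T^{-2}d^{-16}$. After each update, weights are clipped to $[0,2]$ and rounded without bias to a neighboring multiple of $\eta$.

### 2.3 Parallel GaP

An **$M$-bit protocol** has a coordinator with unlimited memory and any number of $M$-bit machines. In each round, the coordinator sets the state of each machine. The machine reads a prescribed number of fresh examples and returns its final state. Update rules are fixed in advance and may depend on the machine and the round. The coordinator sees no examples and outputs the predictor after the last round.

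A parallel schedule gives each machine some layers that are already known and lets it run a serial schedule. Set $K_0=\emptyset$. Obtain $K_r$ from $K_{r-1}$ by adding every $v$ for which some schedule of width at most $k$ has

$$
A_0\subseteq K_{r-1},\qquad \mathrm{pa}(v)\subseteq A_T .
$$

Length zero is allowed. Let $R_k(G)$ be the least $r$ with $o\in K_r$, or $\infty$ if there is none.

## 3 Theoretical Justification

Fix $1\le k\le L$ and put

$$
M_k^-=kd+7\log d,\qquad M_k^+=(k+1)d-20d^{9/10}.
$$

The upper bounds below hold for every teacher. In the lower bounds, the probability includes the random teacher. The proofs are in Appendices A and B.

**Theorem 1 (Optimality of schedules).** *For the task of every graph $G$:*

*(a) If $T_k(G)<\infty$, sign voting uses at most $M_k^-$ bits and $d^7T_k(G)$ examples. It reaches risk at most $1/d$ with probability at least $1-e^{-d/2}$.*

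*(b) Every learner with at most $M_k^+$ bits and $n$ examples, where $n<T_k(G)$ and $n\le2^{\sqrt d}$, succeeds with probability at most $2^{1-\sqrt d}$.*

Let $n^*(M)$ be the fewest examples with which an $M$-bit learner succeeds with probability at least $1/2$. For every $M\in[M_k^-,M_k^+]$, Theorem 1 gives

$$
\min\{T_k(G),2^{\sqrt d}\}\le n^*(M)\le d^7\,T_k(G).\tag{2}
$$

**Theorem 2 (Optimality of parallel schedules).** *Let $M\in[M_k^-,M_k^+]$. Among $M$-bit protocols that read at most $2^{\sqrt d}$ examples in total and succeed with probability at least $1/2$, the least number of rounds is exactly $R_k(G)$. If $R_k(G)=\infty$, no such protocol exists.*

**Proposition 1 (SGD follows a schedule).** *Take a schedule of length $T\le2^L$ with $A_0=\emptyset$ and $o\in A_T$. From any initial weights in $[0,2]$, Algorithm 1 with SGD uses $T^3d^{20}$ examples. It reaches risk at most $2/d$ with probability at least $1-1/d$.*

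**Remark 1.** If pruned layers are emptied, SGD along a schedule of width $k$ stores $O(kd\log(Td))$ bits. Theorem 1(b) applies to every method whose entire state fits in $M_k^+$ bits, including its masks, optimizer state and replay buffer.

**Corollary 1 (Contiguous windows).** *Let $V=\{1,\dots,L\}$ and $o=L$. Let each layer depend on the $b$ preceding layers, or on all of them if there are fewer, where $1\le b<L$. Then $(b+1)d+7\log d$ bits and $Ld^7$ examples suffice. With $(b+1)d-20d^{9/10}$ bits, more than $2^{\sqrt d}$ examples are needed.*

*Proof.* A sliding window has width $b+1$ and length $L$. By (1), growing $o$ needs width $b+1$, so $T_b(G)=\infty$. ∎

**Remark 2.** Taking $b=L-1$ gives a task on which training cannot save even a fixed fraction of one layer, although the final model drops $L-1$ layers. Visiting every weight at some time is therefore not enough. What matters is which weights are held together.

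**Remark 3.** Contiguity can be far from optimal. Take a path of even length $L\ge4$ and add the U-shaped edges $i\to L+1-i$ for $i<L/2$. A contiguous window containing layer $L$ and its parents is the whole model. Yet width three suffices, in $O(L^2)$ steps. To grow $v$ in the second half, hold $v-1$ and regrow $1,\dots,L+1-v$ with a window of two.

In the next two corollaries, $d=L^5$ and $M=(k+\frac12)d$.

**Corollary 2 (The price of saving memory).** *Let $\kappa=L/k$. There are constants $c,C>0$ such that, over graphs of in-degree at most two:*

- *if $C\le\kappa\le c\log L$, the largest value of $n^*(M)$ is $2^{2^{\Theta(\kappa)}}$, up to factors polynomial in $d$;*
- *if $\kappa\ge C\log L$, some graph has $n^*(M)>2^{\sqrt d}$.*

*Proof.* In the first range, the worst-case time to pebble all vertices with $k$ pebbles is $k\,2^{2^{\Theta(L/k)}}$ (Lengauer and Tarjan, 1982). The time for the hardest single vertex is within a factor $L$ of this. Some graphs of in-degree two need $\Omega(L/\log L)$ pebbles (Paul, Tarjan and Celoni, 1977). Apply Theorem 1. ∎

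A cyclic sweep over $\kappa$ partitions suggests a slowdown by a factor $\kappa$. On this family, a polynomial number of examples can be guaranteed only for $\kappa=O(\log\log L)$.

**Corollary 3 (Choosing the budget).** *Given $G$ and $k$, deciding whether $n^*(M)\le2^{\sqrt d}$ is PSPACE-complete.*

*Proof.* Since $d^72^L\le2^{\sqrt d}$, Theorem 1 makes this equivalent to $T_k(G)<\infty$. Deciding whether a vertex can be pebbled with $k$ pebbles is PSPACE-complete (Gilbert, Lengauer and Tarjan, 1980). Allowing pebbles to slide changes the number needed for a non-source vertex by exactly one (van Emde Boas and van Leeuwen, 1979), so that convention does not matter. ∎

## 4 Related Works

**Sparse training.** Liu et al. (2021) propose that exploring enough weights over time can replace dense over-parameterization. Ma et al. (2022) organize the exploration as a schedule. Nittala et al. (2026) study what dense phases contribute and whether they can be avoided. The present results compare schedules with all learners of the same memory, on a constructed family.

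**Learning with bounded memory.** Raz (2016) proved that parity learning needs quadratic memory or exponentially many examples. Garg, Raz and Tal (2018) extended this to problems defined by extractors. Brown, Bun and Smith (2022) showed that natural tasks can need far more memory than the final classifier, with bounds that weaken as the stream grows. These results allow memory larger than one example, which Theorem 1 does not. They locate thresholds up to constant or logarithmic factors, whereas (2) gives an entire trade-off with sharp thresholds.

Gonen, Lovett and Moshkovitz (2020) seek a coarser characterization for general classes through statistical query dimension. Lemma 1 below is a moment bound in the spirit of the communication bounds of Steinhardt, Valiant and Wager (2016). Periodic activations as a source of hardness appear in Shamir (2018).

**Pebbling and random oracles.** The closest work in method is cryptographic. Dwork, Naor and Wee (2005), Dziembowski, Kazana and Wichs (2011), and Alwen and Serbinenko (2015) turn algorithms that evaluate a graph of random-oracle calls into pebblings. Lemmas 4 and 5 adapt their *ex post facto* argument, using an encoding proof in the style of Gennaro and Trevisan (2000). Such an argument is needed because encoded storage can beat ordinary pebbling in some settings (Marszalik, 2026).

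An oracle algorithm shows what it knows by making queries. A learner makes none, and every example may leak information to it. The new step is to recover implicit queries from an arbitrary learner, on a task that gradient training also solves.

## 5 Limitations

The tasks are constructed to realize a given graph. The layers add their scores inside one cosine, and the dependencies come from the data. Nothing here shows that practical data behave this way.

The matrices in an example have $d^2$ entries each, so a learner cannot store one. The lower bounds rely on this and on reading each example once. They do not cover repeated epochs over a fixed data set.

The sharp memory bound is attained by sign voting, while SGD pays an extra factor $O(\log(Td))$. The schedule and the clock are not charged as memory. The exponents are not optimized, and the statements require very large $d$.

## 6 Conclusions

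On layer-dependency tasks, and up to $2^{\sqrt d}$ examples, one-pass training under a memory budget is a scheduling problem. The width of a schedule gives the memory needed, and its length gives the number of examples up to a polynomial factor. Parallel schedules give the number of communication rounds. Whether a similar description holds when examples are small enough to store remains open.

## Appendix A: Proof of the Lower Bounds

### A.1 Notation

By averaging, fix the learner's random seed. Let $n\le2^{\sqrt d}$ be the total number of examples. Note that $M\le M_k^+\le2Ld$. Put

$$
\lambda=\lceil10L\sqrt d\rceil,\qquad N=2^\lambda,\qquad\delta=2^{-2\sqrt d}.
$$

For a type $\tau$, a *tuple* is a family $a=(a_p)_{p\in\mathrm{pa}(\tau)}$ with $a_p\in\{1,2\}^d$. The *true tuple* is $(u_p)_{p\in\mathrm{pa}(\tau)}$. Define

$$
\chi_a(X)=\exp\Big(i\sum_{p\in\mathrm{pa}(\tau)}a_p^\top X_pa_p\Big).
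$$

A *run* is the whole execution of a learner, or the execution of one machine in one round of a protocol. Runs that read no example can be discarded.

The proof has three parts.

- A state can benefit from a label only if the true tuple lies in a short list determined by that state (Lemmas 1 and 2).
- No layer is guessed before it has been probed, and no state accounts for more than $k$ layers (Lemmas 3 and 4).
- The layers that the state accounts for form a schedule (Lemma 5).

### A.2 Algorithm reformulation

**Lemma 1 (A short summary serves few tuples).** *Let $h_1,\dots,h_W$ be complex functions of $X$ with $W\le2^{2Ld}$ and $\sum_s|h_s(X)|\le1$. For every set $\mathcal A$ of $N$ tuples,*

$$
\frac1N\sum_{a\in\mathcal A}\sum_{s=1}^W\big|\mathbb E[h_s\chi_a]\big|\le2^{1-3L\sqrt d}.
$$

*Proof.* Choose numbers $c_{s,a}$ of modulus one with $c_{s,a}\mathbb E[h_s\chi_a]=|\mathbb E[h_s\chi_a]|$. Set $\Phi_s=N^{-1}\sum_ac_{s,a}\chi_a$ and $q=\lceil\sqrt d\rceil$. The left side equals

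$$
\mathbb E\sum_sh_s\Phi_s\le\mathbb E\max_s|\Phi_s|\le\Big(\sum_s\mathbb E|\Phi_s|^{2q}\Big)^{1/(2q)}.\tag{3}
$$

Draw $a^1,\dots,a^q,b^1,\dots,b^q$ independently and uniformly from $\mathcal A$, and put

$$
D_p=\sum_{m=1}^q a^m_p(a^m_p)^\top-\sum_{m=1}^q b^m_p(b^m_p)^\top .
$$

Expanding the power and integrating over the Gaussian matrices gives

$$
\mathbb E|\Phi_s|^{2q}\le\mathbb E\exp\Big(-\frac{d^2}2\sum_p\|D_p\|_F^2\Big)
\le\Pr[D_p=0\text{ for all }p]+e^{-d^2/2}.
$$

The last step uses that each $D_p$ has integer entries.

The range of $\sum_m a_p^m(a_p^m)^\top$ is the span of $a^1_p,\dots,a^q_p$. Hence $D_p=0$ forces every $b^m_p$ into that span. A subspace of dimension at most $q$ contains at most $2^q$ points of $\{1,2\}^d$, because some $q$ coordinates determine its elements. Given $a^1,\dots,a^q$, each $b^m$ therefore has at most $2^{qL}$ admissible values. The probability above is at most $(2^{qL}/N)^q$.

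Since $\sqrt d\le q\le2\sqrt d$, the right side of (3) is at most

$$
2^{L\sqrt d}\big(2^{(qL-\lambda)/2}+e^{-d^2/(4q)}\big)\le2^{L\sqrt d}\cdot2\cdot2^{-4L\sqrt d}.\qquad∎
$$

Call an example *null* if its label has been replaced by an independent uniform sign.

**Lemma 2 (Implicit queries).**

*(a) For each step, state and type there is a list of at most $N$ tuples, independent of $U$, with the following property. If the true tuple is not listed, the laws of the next state under a real and a null example are within total variation distance $\delta$.*

*(b) For each predictor there is a list of at most $N$ vectors that contains $u_o$ whenever the predictor succeeds.*

*Proof.* (a) For a type without parents, list the empty tuple. Otherwise, let $\sigma(x,y)$ be the next state, and let $\mathbb E_0$ denote expectation under a null example of this type. For the main type, take $\xi=0$ and let $j$ be a dummy index. For $\gamma\in\{1,2\}$ define

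$$
h_{s,j,\gamma}(X)=\mathbb E_0\big[\mathbf 1\{\sigma=s\}\,y\,e^{i(\beta+\xi\gamma)}\mid X,j\big],
\qquad
\Delta(a)=\frac1d\sum_{j,\gamma,s}\big|\mathbb E[h_{s,j,\gamma}\chi_a]\big|.
$$

A real example has density $1+yf(x;U)$ with respect to a null one. Let $a$ be the true tuple, and let $\gamma_j$ be the $j$-th teacher weight of the probed layer (any value for the main type). The probabilities of moving to state $s$ differ by

$$
\mathbb E_0[\mathbf 1\{\sigma=s\}\,yf(x;U)]=\mathrm{Re}\,\frac1d\sum_j\mathbb E[h_{s,j,\gamma_j}\chi_a].
$$

So the two laws are within $\Delta(a)$.

List the tuples with $\Delta(a)\ge\delta$. For each $j$ and $\gamma$ we have $\sum_s|h_{s,j,\gamma}|\le1$. By Lemma 1, the average of $\Delta$ over any $N$ tuples is at most $2^{2-3L\sqrt d}<\delta$. Thus fewer than $N$ tuples are listed.

(b) If $h$ succeeds, its risk on the main type is at most $(2/5)/(1-1/d)\le9/20$. On that type $\mathbb Ef^2=1/2$, so $\mathbb E[hf]\ge1/40$. With $h_1(X)=\mathbb E_\beta[he^{i\beta}]$, this gives $|\mathbb E[h_1\chi_{u_o}]|\ge1/40$. By Lemma 1 with $W=1$, fewer than $N$ vectors have this property. ∎

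Now define the **gated execution**. An example is *open* if the true tuple is in the list of the current step, state and type. Otherwise it is *closed*. Open examples keep their labels, and closed examples are made null. By Lemma 2(a), for every $U$, the joint laws of all states in the real and gated executions are within total variation distance $n\delta\le2^{-\sqrt d}$.

An open example *uses* every parent of its type. The output counts as one more step, which uses $o$ if $u_o$ is in the list of Lemma 2(b). For a learner, this is step $n+1$ of its run. For a protocol, it comes after all rounds and belongs to no run.

Generate each label by comparing an independent uniform variable with the required probability. The types, inputs and uniform variables are then independent of $U$. Call them the *noise*. Given the noise, the gated execution is a deterministic function of $U$.

### A.3 Analysis of the gated execution

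**Lemma 3 (No use before a probe).** *Except with probability $L(n+1)2^{\lambda-d}$, every use of a layer $v$ is preceded by an open example of type $v$, in the same run or in an earlier round.*

*Proof.* Fix $v$ and the noise. Consider the *blind* execution, which also closes every example whose type is $v$ or has parent $v$. It does not depend on $u_v$. It meets at most $n+1$ lists. Hence $u_v$ occurs as the $v$-component of an entry of one of them with probability at most $(n+1)2^{\lambda-d}$.

Suppose this does not happen. Consider a step with no open example of type $v$ earlier in its run or in an earlier round. By induction, the gated and blind executions reach this step in the same state. Indeed, the preceding examples of type $v$ are closed in both, and so are those with parent $v$, because their lists miss $u_v$. The present list also misses $u_v$, so the step does not use $v$. A union bound over $v$ finishes the proof. ∎

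Fix a run, and let time $t\ge0$ be the moment after its $t$-th example. For a layer $v$ that is used later in the run, let $t_v>t$ be the first such step. Count the open examples of type $v$ among steps $t+1,\dots,t_v-1$. Let

- $P_t$ be the set of such layers whose count is zero;
- $Q_t\supseteq P_t$ be the set of such layers whose count is at most one.

**Lemma 4 (Capacity of a state).** *Except with probability $2^{-5d^{9/10}}$, we have $|Q_t|\le k$ for all runs and times.*

*Proof.* Fix the noise. Suppose that, for the teacher $U$, some $Q_t$ contains a set $B$ of $k+1$ layers. Encode $U$ by recording:

1. the run and the time $t$, the state at that time, and the set $B$;
2. all layers outside $B$;
3. for each $v\in B$, the step $t_v$ and the position of the true tuple in the list at that step;
4. for each $v\in B$, one bit, giving the coordinate of $u_v$ probed by the open example of type $v$ between $t$ and $t_v$, if there is one.

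The decoder continues the run from the recorded state. At each step it knows the state and the type, and therefore the list. It proceeds as follows.

- If the step is some $t_v$, it first reads the true tuple from the list. This recovers $u_v$.
- If a parent of the current type is still unknown, the example must be closed. Otherwise this step would be that parent's first use, and the parent would just have been recovered.
- If all parents are known, it checks whether the true tuple is listed.
- To label an open example of type $v$, it needs the parents and one coordinate of $u_v$. If $u_v$ is still unknown, item 4 supplies that coordinate. This happens at most once for each $v$, since $B\subseteq Q_t$. The main type needs only its parent.

The decoder thus follows the run exactly and recovers every layer in $B$.

A step, or a run together with a time, takes at most $\sqrt d+2$ bits. The code can therefore be given a fixed length of at most

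$$
M+(L-k-1)d+(\sqrt d+2)+L+L(\sqrt d+2+\lambda+1).
$$

The last three terms sum to at most $15L^2\sqrt d\le15d^{9/10}$. Since $M\le M_k^+$, the length is at most $Ld-5d^{9/10}$. There are $2^{Ld}$ equally likely teachers, and distinct teachers have distinct codes. ∎

**Lemma 5 (Extracting a schedule).** *Suppose $|Q_t|\le k$ throughout a run. For every time $t$ there is a schedule of width at most $k$ and length at most $t$ that starts at $P_0$ and ends in a superset of $P_t$. If step $t$ is an open example of type $v$, then $\mathrm{pa}(v)\subseteq P_{t-1}$.*

*Proof.* A layer used at step $t$ belongs to $P_{t-1}$ by definition. This proves the second claim.

The first claim is proved by induction, starting from the schedule of length zero. If $P_t\subseteq P_{t-1}$, keep the previous schedule.

Otherwise take $v\in P_t\setminus P_{t-1}$. Layer $v$ is not used at step $t$, so its next use is the same from time $t-1$ as from time $t$. Its count can have dropped to zero only because step $t$ is an open example of type $v$. Hence $v$ is unique, $v\in Q_{t-1}$, and $\mathrm{pa}(v)\subseteq P_{t-1}$.

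Append the set $P_{t-1}\cup\{v\}$, with $v$ as the grown layer. This set satisfies (1) and contains $P_t$. It lies in $Q_{t-1}$, so it has at most $k$ elements. ∎

Call the gated execution *regular* if the conclusions of Lemmas 3 and 4 hold. If no regular execution succeeds, then the real execution succeeds with probability at most

$$
2^{-\sqrt d}+L(n+1)2^{\lambda-d}+2^{-5d^{9/10}}\le2^{1-\sqrt d}.
$$

**Proof of Theorem 1(b).** Consider a regular execution that succeeds. Lemma 3 gives $P_0=\emptyset$. The output uses $o$, so $o\in P_n$. Lemma 5 then gives $T_k(G)\le n$, contrary to the hypothesis. ∎

**Proof of the lower bound in Theorem 2.** In a regular execution, every open example of type $v\in V$ in round $r$ has $v\in K_r$. To see this, induct on $r$ and consider the run containing the example.

By Lemma 3, each layer in its set $P_0$ had an open example in an earlier round. Hence $P_0\subseteq K_{r-1}$. Lemma 5 gives a schedule of width at most $k$ from $P_0$ to a superset of $\mathrm{pa}(v)$, so $v\in K_r$.

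If the execution succeeds after $R$ rounds, its output uses $o$. By Lemma 3, an open example of type $o$ has occurred. Thus $o\in K_R$, and $R\ge R_k(G)$. ∎

## Appendix B: Proof of the Upper Bounds

### B.1 The risk

For uniform $\beta$, the mean of $(\cos(\beta+\phi)-\cos(\beta+\phi'))^2$ is $1-\cos(\phi-\phi')$. Integrating the Gaussian inputs shows that $f(\cdot;\Theta)$ has risk

$$
F(\Theta)=\sum_\tau\pi_\tau\Big(1-S_\tau\prod_{p\in\mathrm{pa}(\tau)}C_p\Big),\tag{4}
$$

where $S_\star=1$ and

$$
S_v=\frac1d\sum_je^{-(w_{v,j}-u_{v,j})^2/2},\qquad
C_v=\exp\Big(-\frac{d^2}2\|w_vw_v^\top-u_vu_v^\top\|_F^2\Big).
$$

In particular, $F\le1/d+(1-C_o)$, whatever the other layers contain.

### B.2 Sign voting

**Proof of Theorem 1(a).** Suppose the parents of $v$ are stored correctly. Consider an example of type $v$ that probes $j$, and let $\phi$ be the argument of the student's cosine. The vote is $-y\,\mathrm{sign}(\xi\sin\phi)$.

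Given $\xi$, the phase $\phi$ is uniform modulo $2\pi$. The label has mean $\cos(\phi+\xi(u_{v,j}-3/2))$. The vote therefore has mean

$$
\frac2\pi\,\mathbb E\sin\big(|\xi|(u_{v,j}-3/2)\big).
$$

Since $\sin t\ge t-t^3/6$ for $t\ge0$, this is at least $1/5$ when $u_{v,j}=2$. It is at most $-1/5$ when $u_{v,j}=1$.

An example casts a vote with probability $1/(Ld^2)$. By Hoeffding's inequality, the decision is wrong with probability at most

$$
\exp\Big(-\frac{d^6}{50L^2d^4}\Big)\le e^{-d}.
$$

A shortest schedule makes at most $2^Ld$ decisions. By (1) and induction, all are correct with probability at least $1-e^{-d/2}$. In that case $w_o=u_o$ and $F\le1/d$. The state consists of at most $k$ layers and a counter in $[-d^6,d^6]$, which fit in $M_k^-$ bits. ∎

**Proof of the upper bound in Theorem 2.** Suppose the coordinator knows the layers in $K_{r-1}$. For each $v\in K_r\setminus K_{r-1}$, choose a shortest schedule witnessing $v\in K_r$. Its length is at most $2^L$.

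Assign one machine to each coordinate of $v$. The machine receives the layers in $A_0$, follows the schedule by sign voting, votes on its coordinate, and returns its state. The coordinator then knows $K_r$.

Over all rounds there are at most $Ld(2^Ld+1)$ decisions, each using $d^6$ examples. The total is below $2^{\sqrt d}$, and all decisions are correct with probability at least $1-e^{-d/2}$. ∎

### B.3 Convergence analysis of SGD

Write $\rho_v=\|w_v-u_v\|^2$, and call layer $v$ *accurate* if $\rho_v\le d^{-5}$. Since $\|ww^\top-uu^\top\|_F\le4\sqrt d\,\|w-u\|$,

$$
C_v\ge1-8d^3\rho_v.\tag{5}
$$

**Lemma 6 (Descent after each update).** *Let $v$ be dense, and let $I$ indicate that all its parents are accurate. One update gives*

$$
\mathbb E[\rho_v^{\rm new}\mid\Theta]\le(1-\eta d^{-3}I)\rho_v+\eta^2d^5 .
$$

*Proof.* Write $w=w_v$, $u=u_v$, $a=\|w\|^2$ and $c=w^\top u\ge0$. For $w\ne0$ we have $\|u\|^2\ge c^2/a$, so

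$$
\tfrac14\big\langle\nabla_w\|ww^\top-uu^\top\|_F^2,\;w-u\big\rangle
=a^2-ac-c^2+c\|u\|^2\ge\frac{(a-c)^2(a+c)}a\ge0 .
$$

At $w=0$ the gradient vanishes. Thus $\langle\nabla C_v,w-u\rangle\le0$.

Since $|w_j-u_j|\le2$, we also have $-\langle\nabla S_v,w-u\rangle\ge e^{-2}\rho_v/d$. All factors in (4) are nonnegative. When $I=1$, (5) gives $\prod_{p\in\mathrm{pa}(v)}C_p\ge1/2$. Hence

$$
2\langle\nabla_{w_v}F,\;w-u\rangle\ge\frac{I\rho_v}{e^2Ld^2}\ge d^{-3}I\rho_v .
$$

The stochastic gradient $g_v$ is unbiased for $\nabla_{w_v}F$. Its norm is at most $4\|z_v+(X_v+X_v^\top)w\|$, and at most one of $z_v$ and $X_v$ is nonzero. So $\mathbb E\|g_v\|^2\le256d^4$.

Clipping does not increase $\rho_v$, and rounding adds at most $\eta^2d/4$ in expectation. Expanding $\|w-\eta g_v-u\|^2$ proves the claim. ∎

**Proof of Proposition 1.** Let $E_i$ be the event that the parents of $v_i$ are accurate throughout step $i$. Multiply Lemma 6 by the indicator that they have been accurate so far in that step, and iterate $H=d^4/\eta$ times. Since $\rho_{v_i}\le4d$, at the end of the step

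$$
\mathbb E[\mathbf 1_{E_i}\rho_{v_i}]\le4de^{-d}+\eta d^8 .
$$

At most $TH$ further updates occur before $v_i$ is pruned or training ends. During them, $\rho_{v_i}$ plus $\eta^2d^5$ times the number of remaining updates is a nonnegative supermartingale. By the maximal inequality, the probability that $E_i$ holds and $v_i$ is inaccurate at some moment of this period, including its start, is at most

$$
d^5\big(4de^{-d}+\eta d^8+T\eta d^9\big)\le\frac2{Td^2}.
$$

With probability at least $1-1/d$, none of these $T$ events occurs. By (1), each parent of $v_i$ was grown in an earlier step and has stayed dense since. Induction on $i$ now shows that every $E_i$ holds and that $o$ is accurate at the end. By (4) and (5), the returned model has risk at most $1/d+8/d^2\le2/d$. ∎

## References

- J. Alwen and V. Serbinenko. High parallel complexity graphs and memory-hard functions. STOC, 2015.
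- G. Brown, M. Bun and A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.
- C. Dwork, M. Naor and H. Wee. Pebbling and proofs of work. CRYPTO, 2005.
- S. Dziembowski, T. Kazana and D. Wichs. One-time computable self-erasing functions. TCC, 2011.
- P. van Emde Boas and J. van Leeuwen. Move rules and trade-offs in the pebble game. 4th GI Conference on Theoretical Computer Science, 1979.
- U. Evci, T. Gale, J. Menick, P. S. Castro and E. Elsen. Rigging the lottery: Making all tickets winners. ICML, 2020.
- S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
- R. Gennaro and L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS, 2000.
- J. R. Gilbert, T. Lengauer and R. E. Tarjan. The pebbling problem is complete in polynomial space. SIAM Journal on Computing, 1980.
- A. Gonen, S. Lovett and M. Moshkovitz. Towards a combinatorial characterization of bounded memory learning. NeurIPS, 2020.
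- T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. Journal of the ACM, 1982.
- S. Liu, L. Yin, D. C. Mocanu and M. Pechenizkiy. Do we actually need dense over-parameterization? In-time over-parameterization in sparse training. ICML, 2021.
- X. Ma et al. Effective model sparsification by scheduled grow-and-prune methods. ICLR, 2022. arXiv:2106.09857.
- P. Marszalik. When pebbles are not atomic: A polynomial separation between pure and entangled pebbling. arXiv:2610.27249, 2026.
- D. C. Mocanu et al. Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science. Nature Communications, 2018.
- R. Nittala, A. Gadhikar, T. Jacobs and R. Burkholz. AC/DC on a budget: Alternating sparse phases. arXiv:2610.27758, 2026.
- W. J. Paul, R. E. Tarjan and J. R. Celoni. Space bounds for a game on graphs. Mathematical Systems Theory, 1977.
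- R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. FOCS, 2016.
- O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
- J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. COLT, 2016.
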